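# Marginal Tail Preservation from a Single Line

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a normalizing flow can generate extreme values depends on what its layers do to the tails of the base distribution. Laszkiewicz, Lederer, and Fischer (2022) proved that a triangular affine layer keeps light marginals light and heavy marginals heavy, provided that the light ones come first and the copula density does not decay too fast. We give a self-contained proof of this theorem in two short paragraphs. An exponential moment of an output marginal is finite on almost every line parallel to the corresponding axis, and one such line already yields an exponential moment of the input marginal. The proof needs no auxiliary lemma, change of variables, or compactness argument. Working along lines also gives tail preservation for deep flows without any copula assumption, when the scales are bounded above and away from zero.

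## 1. Introduction

Data from finance, insurance, and climate science often combine quantities that stay near their typical values with quantities that occasionally become enormous. A generative model for such data should place heavy tails in the right coordinates and nowhere else.

For Normalizing Flows (NFs), this is a question about the base distribution as much as about the transformation. Jaini et al. (2020) showed that common triangular affine flows cannot make a light-tailed base heavy-tailed. Laszkiewicz et al. (2022), henceforth LLF, turned to the individual marginals. Their main result, Theorem 3.4, gives conditions under which a layer preserves the tail type of every marginal, and it underlies their *marginal tail-adaptive flow* (mTAF). Their argument, which is the only one we know for the full statement, combines the proof of a theorem of Jaini et al. with the proof of a separate proposition on heavy tails.

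**Contributions.** First, we prove the theorem of LLF directly and under slightly weaker hypotheses (Theorem 3.1). Instead of carrying a divergent integral from the input to the output, we carry a convergent one from the output back to the input. For this, a single value of the preceding coordinates suffices, and once it is fixed, all coefficients are constants. Second, we apply the same viewpoint to an entire mTAF (Theorem 3.2), for which LLF need their copula assumption at every intermediate layer. The first result does not depend on the second, and its proof uses nothing from the Appendix.

**Notational Conventions.** Random variables are bold. The base variable $\mathbf z\in\mathbb R^D$ has a positive density $q$, and $\mathbf x=T(\mathbf z)$ is the target variable. The densities of $\mathbf z_j$ and $\mathbf z_{\le j}=(\mathbf z_1,\dots,\mathbf z_j)$ are $q_j$ and $q_{\le j}$, and we fix versions of the $q_j$ with values in $(0,\infty)$. Points of $\mathbb R^j$ are written $(u,t)$ with $u\in\mathbb R^{j-1}$ and $t\in\mathbb R$. To include $j=1$, we regard $\mathbb R^0$ as one point of measure one and set empty products to one.

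## 2. Background

This section fixes the definitions and describes the closest earlier results. None of these results is used in our proofs.

### 2.1. Heavy-tailed Distributions

We work with the usual definition (see, e.g., Foss et al., 2011).

**Definition 2.1 (Tail Behavior).** A real random variable $\mathbf y$ is *light-tailed* if $\mathbb E[e^{\lambda\mathbf y}]<\infty$ for some $\lambda>0$, and *heavy-tailed* otherwise. Two random vectors in $\mathbb R^D$ have *equal tail behavior* if their heavy-tailed marginals have the same indices.

This definition concerns the right tail. Both tails of $\mathbf y$ are light exactly when $|\mathbf y|$ is light-tailed.

Dependence is described by the copula density $c_j$ of $\mathbf z_{\le j}$ (Sklar, 1959). With $F_i$ the distribution function of $\mathbf z_i$, we abbreviate
$$
\bar c_j(u,t):=c_j\bigl(F_1(u_1),\dots,F_{j-1}(u_{j-1}),F_j(t)\bigr).
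$$
This is simply the ratio of the joint density to the product of the marginal densities:
$$
q_{\le j}(u,t)=\bar c_j(u,t)\,q_j(t)\prod_{i<j}q_i(u_i). \tag{1}
$$
Given any version of $c_j$, we take the right-hand side as our version of $q_{\le j}$, so that (1) holds everywhere.

### 2.2. Normalizing Flows

An NF applies a sequence of invertible layers to the base variable. A layer $T$ is *triangular affine* if
$$
T_j(z)=\mu_j(z_{<j})+\sigma_j(z_{<j})\,z_j,\qquad j=1,\dots,D, \tag{2}
$$
with measurable shifts $\mu_j$ and measurable scales $\sigma_j>0$.

**Tails of Flows.** Wiese et al. (2019) bounded the tails of a Lipschitz network with i.i.d. inputs by combining linear growth with a union bound. Jaini et al. (2020, Theorem 4) proved that $\|T(\mathbf z)\|$ is light-tailed if $\|\mathbf z\|$ is light-tailed, the $\mu_j$ are Lipschitz, and the $\sigma_j$ are bounded. Liang et al. (2022) studied finer tail classes under bi-Lipschitz maps. Han et al. (2025) considered the tail indices of Lipschitz functions of independent inputs, letting one input grow while the others stay bounded.

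The theorem of LLF differs from these results in giving lower bounds on individual marginals for dependent inputs and for layers that need not be Lipschitz. It controls the dependence as follows.

**Assumption 2.2 (Copula Decay at Index $j$).** For every $\lambda>0$, there are a set $S\subset\mathbb R^{j-1}$ of positive Lebesgue measure, numbers $s,t^*>0$, and a function $f:S\to\mathbb R$ with $f<\lambda\sigma_j$ on $S$, such that
$$
\bar c_j(u,t)\ge s\,e^{-f(u)t}\qquad\text{for all }u\in S,\ t>t^*. \tag{3}
$$

LLF (Assumption A.7) require this at every index, and with $S$ compact. Independent components satisfy it with $s=1$ and $f=0$.

## 3. Reading the Tail Behavior off a single Line

Section 3.1 contains the main theorem and its complete proof. In Section 3.2, we compare both with the original. Section 3.3 treats flows with many layers.

### 3.1. One triangular affine Layer

**Theorem 3.1 (Preservation of the Tail Behavior; LLF).** *Let $T$ be as in (2), let $\mathbf x=T(\mathbf z)$, and let $0\le d_l\le D$. Assume the following.*

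- **(L)** *For $j\le d_l$, the variable $|\mathbf z_j|$ is light-tailed, $\mu_j$ is Lipschitz, and $\sigma_j$ is bounded above.*
- **(H)** *For $j>d_l$, the variable $\mathbf z_j$ is heavy-tailed and Assumption 2.2 holds at index $j$.*

*Then $|\mathbf x_j|$ is light-tailed for $j\le d_l$, and $\mathbf x_j$ is heavy-tailed for $j>d_l$. In particular, $\mathbf z$ and $\mathbf x$ have equal tail behavior.*

*Proof.* Let $j\le d_l$. By (L), there is a $K>0$ with $|T_j(z)|\le K(1+\max_{i\le j}|z_i|)$ for all $z$. Hence, for all sufficiently small $\lambda>0$,
$$
\mathbb E\bigl[e^{\lambda|\mathbf x_j|}\bigr]\le e^{\lambda K}\sum_{i\le j}\mathbb E\bigl[e^{\lambda K|\mathbf z_i|}\bigr]<\infty . \tag{4}
$$

Let $j>d_l$, and suppose that $\mathbb E[e^{\lambda\mathbf x_j}]<\infty$ for some $\lambda>0$. By Tonelli's theorem,
$$
\mathbb E\bigl[e^{\lambda\mathbf x_j}\bigr]=\int_{\mathbb R^{j-1}}e^{\lambda\mu_j(u)}I(u)\,du,
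\qquad
I(u):=\int_{\mathbb R}e^{\lambda\sigma_j(u)t}\,q_{\le j}(u,t)\,dt .
$$
Thus $I$ is finite almost everywhere, and so at some point $u$ of the set $S$ that Assumption 2.2 provides for $\lambda$. Fix this $u$ and put $\varepsilon:=\lambda\sigma_j(u)-f(u)>0$. Using (1) and (3) for $t>t^*$, we get
$$
\mathbb E\bigl[e^{\varepsilon\mathbf z_j}\bigr]
\le e^{\varepsilon t^*}+\int_{t^*}^\infty e^{\lambda\sigma_j(u)t}\,e^{-f(u)t}q_j(t)\,dt
\le e^{\varepsilon t^*}+\frac{I(u)}{s\prod_{i<j}q_i(u_i)}<\infty .
$$
This contradicts the heavy-tailedness of $\mathbf z_j$. $\square$

### 3.2. Comparison with the original Result

**The Statement.** LLF state their theorem under the hypotheses of Jaini et al. together with $\sigma_j>0$ and their copula assumption. The hypotheses of Jaini et al. are Lipschitz shifts, bounded scales, and a light-tailed Euclidean norm. The last of these refers to the block $\mathbf z_{\le d_l}$, since $\|\mathbf z\|\ge\mathbf z_D$ is heavy-tailed when $d_l<D$. As $|\mathbf z_j|\le\|\mathbf z_{\le d_l}\|$ for $j\le d_l$, their conditions imply (L) and (H). Theorem 3.1 therefore contains their Theorem 3.4. For $d_l=0$, it also contains their Proposition 3.3 on inputs whose marginals are all heavy-tailed.

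The absolute values in (L) are necessary: with only the right tails controlled, the conclusion is false (Example A.1).

**The Proof.** For the light marginals, LLF refer to the proof of Jaini et al. We use (4) instead, which is the growth-and-union-bound idea of Wiese et al. (2019) written for exponential moments.

For the heavy marginals, LLF reuse the proof of their Proposition 3.3. That proof has the following steps.

1. It treats the case $j=1$ separately.
2. It moves the integral to the base space by a change of variables (their Lemma A.3).
3. It shows that the inner integral diverges at every point of $S$ (using their Lemma A.2).
4. It bounds the outer integrand from below on $S$, by compactness and continuity.

The factorization (1) and the exponent $\lambda\sigma_j-f$ come from their third step, and we keep both. The simplification is that the contrapositive needs only one point of $S$. The shift then drops out, and nothing has to be estimated uniformly in $u$. Accordingly, the heavy part of Theorem 3.1 holds without compactness of $S$, continuity of $q$, or any regularity of $\mu_j$ and $\sigma_j$ beyond measurability.

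### 3.3. Deep Flows without a Copula Assumption

The conclusion of Theorem 3.1 reproduces its own hypotheses on the tails, and permutations within the light and heavy groups respect them. Induction therefore gives tail preservation for a whole mTAF (LLF, Corollary 3.5), as long as Assumption 2.2 holds for the input of every layer.

To justify this requirement, LLF conjecture in their Section A.3 that Lipschitz diffeomorphisms preserve bounds on the copula density. This fails even for linear maps (Example A.3). However, if the scales are also bounded away from zero, one can examine the final density along lines and ignore the intermediate copulas altogether.

**Theorem 3.2 (Deep Flows).** *Let $\mathbf z$ have independent components that are standard normal for $j\le d_l$ and $t$-distributed with $\nu_j>0$ degrees of freedom for $j>d_l$. Let $T$ be a finite composition of*

- *triangular affine diffeomorphisms whose shifts are Lipschitz and whose scales are bounded above and away from zero, and*
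- *invertible linear maps whose upper right $d_l\times(D-d_l)$ block vanishes.*

*Then $\mathbf z$ and $T(\mathbf z)$ have equal tail behavior.*

The proof is in Section A.1. The linear maps include the groupwise permutations and the block-triangular LU-layers of LLF.

## 4. Limitations and Extensions

Three points mark the scope of these results.

**Dependence** must be restricted in Theorem 3.1, since a shift can cancel a heavy tail (Example A.2). Similarly, the lower bound on the scales cannot be omitted from Theorem 3.2 (Example A.4).

**Heavy Left Tails** are covered by reflection. We have $-\mathbf x_j=-\mu_j(\mathbf z_{<j})+\sigma_j(\mathbf z_{<j})(-\mathbf z_j)$. The second paragraph of the proof thus transfers a heavy left tail from $\mathbf z_j$ to $\mathbf x_j$ whenever $(\mathbf z_{<j},-\mathbf z_j)$ satisfies Assumption 2.2 at index $j$.

**Tail Indices** need not be preserved, because a shift can add a heavier coordinate to a less heavy one. Hickling and Prangle (2025) control tail weights through an additional final layer.

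## 5. Conclusion

The tail preservation theorem behind mTAF follows from two estimates. A light output is bounded by an affine function of the largest absolute value among its inputs. An exponential moment of an output, restricted to one line, bounds an exponential moment of the corresponding input. Restricting to lines also handles deep flows, under conditions that can be checked from the architecture alone.

## References

Fassina, T., Cardoso, G., Le Corff, S., and Romary, T. Generalizing score-based generative models for heavy-tailed distributions. arXiv:2603.00772, 2026.

Foss, S., Korshunov, D., and Zachary, S. *An Introduction to Heavy-Tailed and Subexponential Distributions*. Springer, 2011.

Han, S., Hwang, J., and Chang, W. Stick-breaking mixture normalizing flows with component-wise tail adaptation for variational inference. arXiv:2510.07965, 2025.

Hickling, T. and Prangle, D. Flexible tails for normalizing flows. In *ICML*, PMLR 267:23155–23178, 2025.

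Jaini, P., Kobyzev, I., Yu, Y., and Brubaker, M. Tails of Lipschitz triangular flows. In *ICML*, PMLR 119, 2020. arXiv:1907.04481.

Laszkiewicz, M., Lederer, J., and Fischer, A. Marginal tail-adaptive normalizing flows. In *ICML*, PMLR 162:12020–12048, 2022. arXiv:2206.10311.

Liang, F., Hodgkinson, L., and Mahoney, M. W. Fat-tailed variational inference with anisotropic tail adaptive flows. In *ICML*, 2022. arXiv:2205.07918.

Sklar, A. Fonctions de répartition à $n$ dimensions et leurs marges. *Publ. Inst. Statist. Univ. Paris*, 8:229–231, 1959.

Wiese, M., Knobloch, R., and Korn, R. Copula & marginal flows: Disentangling the marginal from its joint. arXiv:1907.03361, 2019.

## A. Theory and Proofs

We prove the result on deep flows in Section A.1 and collect the examples in Section A.2.

### A.1. Proof of Theorem 3.2

The proof bounds the density of the flow directly. Bounds on log-density ratios for a marginal-tail-preserving variant of RealNVP appear in Fassina et al. (2026), where they serve to control the estimation error.

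*Proof.* Call a diffeomorphism $G$ of $\mathbb R^D$ *tame* if $G(z)_{\le d_l}$ depends only on $z_{\le d_l}$ and there is a $K>0$ such that, for all $z$,
$$
\|G(z)\|\le K(1+\|z\|)\qquad\text{and}\qquad|\det J_G(z)|\ge 1/K .
$$

**Step 1: $T$ and $T^{-1}$ are tame.** Compositions of tame maps are tame, so it suffices to consider single layers and their inverses. A linear layer and its inverse are both block lower triangular, hence tame. A triangular layer grows at most linearly and has Jacobian determinant $\prod_j\sigma_j$, so it is tame. Its inverse is given recursively by
$$
z_j=\frac{x_j-\mu_j(z_{<j})}{\sigma_j(z_{<j})}.
$$
By induction on $j$, the value $z_j$ depends only on $x_{\le j}$ and grows at most linearly in $\|x\|$. The determinant $1/\prod_j\sigma_j$ of the inverse is bounded away from zero, so the inverse is tame as well.

**Step 2: Light marginals.** For $j\le d_l$, we have $T_j(z)=T_j(z_{\le d_l},0)$. Hence $|T_j(z)|\le K(1+\max_{i\le d_l}|z_i|)$ for some $K$, and (4) applies with the sum taken over $i\le d_l$.

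**Step 3: Heavy marginals.** Fix $j>d_l$ and $x\in\mathbb R^D$, and let $e_j$ be the $j$th unit vector. For $t\ge1$, put $z(t):=T^{-1}(x+te_j)$. By Step 1, the first $d_l$ coordinates of $z(t)$ do not depend on $t$, and $\|z(t)\|\le Ct$ for a constant $C$ depending on $x$.

The $t$-density with $\nu$ degrees of freedom at a point $y$ is at least a positive constant times $(1+|y|)^{-\nu-1}$. The density $p$ of $T(\mathbf z)$ therefore satisfies
$$
p(x+te_j)=q\bigl(z(t)\bigr)\,\bigl|\det J_{T^{-1}}(x+te_j)\bigr|\ge a(x)\,t^{-N}\qquad(t\ge1),
$$
where $a(x)>0$ and $N=\sum_{i>d_l}(\nu_i+1)$. For every $\lambda>0$, the function $x\mapsto e^{\lambda x_j}p(x)$ thus has infinite integral over every line parallel to $e_j$. Tonelli's theorem gives $\mathbb E[e^{\lambda\mathbf x_j}]=\infty$. $\square$

### A.2. Notes on the Assumptions

All normal and Cauchy variables below are standard. Examples A.2 and A.4 have $d_l=0$. To obtain examples with both tail types, prepend an independent normal coordinate that the flow leaves unchanged.

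**Example A.1 (Light Right Tails do not suffice).** Let $\mathbf z_1,\mathbf z_2,\mathbf z_3$ be independent, with $\mathbf z_2$ normal and $\mathbf z_3$ Cauchy. Let the density of $\mathbf z_1$ be proportional to the continuous function that equals $e^{-t^2}$ for $t\ge0$ and $(1+t^2)^{-1}$ for $t<0$. Take $d_l=2$ and $T(z)=(z_1,z_2-z_1,z_3)$.

All hypotheses of Theorem 3.1 hold, except that only $\mathbf z_1$, and not $|\mathbf z_1|$, is light-tailed. For every $\lambda>0$,
$$
\mathbb E\bigl[e^{\lambda\mathbf x_2}\bigr]=\mathbb E\bigl[e^{\lambda\mathbf z_2}\bigr]\,\mathbb E\bigl[e^{-\lambda\mathbf z_1}\bigr]=\infty .
$$

**Example A.2 (Cancellation).** Let $\mathbf z_1$ be Cauchy and $\mathbf z_2=\mathbf z_1+\mathbf n$, where $\mathbf n$ is an independent normal variable. Both marginals are heavy-tailed, but $T(z)=(z_1,z_2-z_1)$ gives $\mathbf x_2=\mathbf n$. Thus even a linear layer can destroy a heavy marginal when the dependence is unrestricted.

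**Example A.3 (Copula Bounds are not preserved).** Let $\mathbf z_1,\mathbf z_2$ be independent Cauchy variables, so that their copula density is $1$. Their sum has density $2/(\pi(4+t^2))$. For the vector $(\mathbf z_1,\mathbf z_1+\mathbf z_2)$, the ratio in (1) is therefore
$$
\bar c_2(u,t)=\frac{4+t^2}{2\bigl(1+(t-u)^2\bigr)} .
$$
This continuous function tends to $0$ as $u\to\infty$ with $t=0$, and to $\infty$ as $u=t\to\infty$. The new copula density has neither a positive lower bound nor an upper bound.

**Example A.4 (Vanishing Scales).** Let $\mathbf z_1,\mathbf z_2$ be independent Cauchy variables and $g(v):=e^{-v^2}$. Apply the layer $(v,w)\mapsto(v,\,v+g(v)w)$, swap the coordinates, and then apply the layer $(v,w)\mapsto(v,\,g(v)(w-v))$. Both layers have Lipschitz shifts and scales in $(0,1]$.

With $\mathbf y:=\mathbf z_1+g(\mathbf z_1)\mathbf z_2$, the second output is $\mathbf x_2=g(\mathbf y)(\mathbf z_1-\mathbf y)$. Since $g\le1$ and $|v|g(v)\le1$,
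$$
|\mathbf x_2|\le|\mathbf z_1|+1\qquad\text{and}\qquad|\mathbf x_2|\le g(\mathbf z_1)|\mathbf z_2| .
$$
For $t\ge1$, the event $|\mathbf x_2|>t$ thus forces $|\mathbf z_1|>t-1$, and then $|\mathbf z_2|>e^{(t-1)^2}$. As $\mathbb P(|\mathbf z_2|>r)\le1/r$, we obtain $\mathbb P(|\mathbf x_2|>t)\le e^{-(t-1)^2}$. Hence $\mathbf x_2$ is light-tailed, although both base marginals are heavy-tailed and independent.
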